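# EXACT SAMPLE SIZES FOR CONSISTENCY OF THE AUBIN PROPERTY IN HIGH-DIMENSIONAL STOCHASTIC COMPLEMENTARITY PROBLEMS WITH SEPARABLE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the sample sizes at which the sample average approximation (SAA) of a stochastic complementarity problem inherits the Aubin property with a dimension-free modulus. The sample size $N$ is proportional to the dimension $m$, and the true problem may be nonlinear and nonmonotone. We assume that its solution mapping under right-hand side perturbations is single-valued and globally Lipschitz, and that the data obey dimension-free smoothness and nondegeneracy bounds. The noise has the form $B\xi\varphi(y)$, where the matrix $\xi$ has i.i.d. entries with finite fourth moment. The true problem determines, at least along a subsequence, two functions $d_0,d_1$ of one variable. For almost every ratio $\alpha=\lim N/m$, with probability tending to one, the SAA solutions with bounded modulus and residual norm in a fixed range correspond one-to-one to the numbers $r$ in that range with $d_0(r)=\alpha>d_1(r)$. For homogeneous linear problems with independent noise in the matrix and the right-hand side, this gives an explicit sharp threshold. In general there is no single threshold: we give a linear example in which a larger sample destroys stability.

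## 1. Introduction

We study the parametric stochastic complementarity problem

$$y\ge0,\quad \mathbb E[F(x,y,\xi)]\ge0,\quad y^T\mathbb E[F(x,y,\xi)]=0,\qquad F(x,y,\xi)=\Psi(y)-x-B\xi\varphi(y).\tag{1}$$

Here $x,y\in\mathbb R^m$, $\Psi:\mathbb R^m\to\mathbb R^m$, $\varphi:\mathbb R^m\to\mathbb R^k$, $B$ is an $m\times m$ matrix, and $\xi$ is a random $m\times k$ matrix with centered i.i.d. entries. The noise thus has the separable covariance $\langle\varphi(y),\varphi(y')\rangle BB^T$. For instance, an affine $\Psi$ with $B=I$ and $\varphi(y)=(y,1)$ gives a linear complementarity problem with independent errors in all coefficients.

Given independent copies $\xi^1,\dots,\xi^N$ of $\xi$, the sample average approximation (SAA) of (1) is

$$0\le y\ \perp\ \Psi(y)-x-B\widehat W\varphi(y)\ge0,\qquad \widehat W=\frac1N\sum_{i=1}^N\xi^i.\tag{2}$$

The solution sets of (1) and (2) are $S(x)$ and $S_N(x)$, and the reference parameter is $x=0$. For $y\in S_N(0)$ we call $\widehat W\varphi(y)$ the *residual* of $y$, and its norm the *level* of $y$.

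Li, Zhang and Xia [12] asked whether $S_N$ inherits the Aubin property of $S$ once $N$ is large enough. They proved that it does, in fixed dimension and under qualification conditions. Related consistency results in fixed dimension are in [4], [17], [19]. These results do not say how large the sample has to be. A perturbation argument in the manner of Robinson [13] gives a sufficient sample size in terms of worst-case Lipschitz constants, but no necessary one.

For finite $N$ the question has to be asked about the modulus. If all coefficients of a linear problem carry independent Gaussian errors, then almost surely every SAA solution is strictly complementary and has a nonsingular basis. The bare Aubin property then holds even for $N=1$. We therefore let $m\to\infty$ with $N/m\to\alpha$, and ask when the modulus stays bounded.

Our purpose is to answer this question for the model (1). Let $\zeta\sim\mathcal N(0,I_m/m)$, and put

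$$Y(h)=S(Bh),\qquad f=\varphi\circ Y,$$

$$d_0(r)=\lim_{m\to\infty}\frac{\mathbb E|f(r\zeta)|^2}{r^2},\qquad d_1(r)=\lim_{m\to\infty}\frac{\mathbb E\|\mathcal Jf(r\zeta)\|_F^2}{m}.\tag{3}$$

Thus $d_1$ is a weighted mean square of the coderivative of $S$. Suppose that $S$ is globally Lipschitz and the data are uniformly well behaved (Assumptions 1–4). Theorem 14 shows that, for almost every $\alpha$ and in any fixed range of levels, the SAA solutions with bounded modulus are counted exactly by

$$\mathcal R(\alpha)=\{r>0:\ d_0(r)=\alpha>d_1(r)\}.\tag{4}$$

Each of them has the Aubin property on a neighborhood of dimension-free size. Neither monotonicity nor strict complementarity is assumed, and the answer does not depend on the law of the entries of $\xi$.

If in addition $\Psi(y)=My$ and $\varphi(y)=(\Gamma y,\tau)$, the criterion becomes a sharp threshold (Corollary 15) at

$$N^*=\max\Big\{\mathbb E|\Gamma S(BZ)|^2,\ \mathbb E\|\Gamma\,\mathcal JS(BZ)\,B\|_F^2\Big\},\qquad Z\sim\mathcal N(0,I_m).\tag{5}$$

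Without homogeneity the good sample sizes need not form an interval. In Example 1 there is a stable solution for $N\approx0.62m$, none for $N\approx0.7m$, and again one for $N\approx0.9m$.

The closest earlier work lies outside optimization. For nonlinearities that act coordinatewise, conditions like (4) are the mean-field predictions of Sompolinsky, Crisanti and Sommers [15] for neural networks and of Bunin [3] for ecosystems. Akjouj, Hachem, Maïda and Najim [1] confirm such predictions for a linear complementarity problem whose matrix is the identity plus symmetric noise, in the positive definite regime. Touboul [18] computes the exponential growth rate of the expected number of all equilibria for smooth coordinatewise nonlinearities. The state evolution of [2] allows general Lipschitz maps and explains the equation $d_0=\alpha$, but it describes finitely many steps of an iteration. Our map $f$ is implicit, nonsmooth and not coordinatewise, and we count exact solutions.

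Three devices in the proof are borrowed. Approximate solutions are controlled through an expected count, as in Huang and Sellke [9]. Stability is proved after planting a solution, as in [8]. A second moment bound is amplified by concentration, as in Frieze [6].

Section 2 collects definitions and known inequalities. Section 3 contains the results, their proofs and the example.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. We put $\theta(A)=\|A\|_F^2/m$, and $\sigma(J)$ is the smallest singular value of $J$. The closed unit ball is $\mathbb B$, and $\mathbb B_\delta(h)=h+\delta\mathbb B$. The Jacobian is denoted by $\mathcal J$, and $z^+$ is the componentwise positive part.

The vectors $\zeta,g\sim\mathcal N(0,I_m/m)$ and $g'\sim\mathcal N(0,I_k/m)$ are independent of each other and of all random matrices. The density of $s\zeta$ is $p_s$. The abbreviation w.h.p. means "on an event whose probability tends to one as $m\to\infty$".

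**Definition 1.** ([14, Section 9F]) A multifunction $\mathcal S$ has the *Aubin property* around $(0,y)\in\operatorname{gph}\mathcal S$ with constant $\kappa$ if there are neighborhoods $U$ of $0$ and $V$ of $y$ such that

$$\mathcal S(x')\cap V\subset\mathcal S(x)+\kappa|x-x'|\mathbb B\quad\text{for all }x,x'\in U.$$

The infimum of such $\kappa$ is the *modulus* of $y$. We call $y$ *$\kappa$-stable* if the inclusion holds with $U=\mathbb B_{1/\kappa}(0)$ and $V=\mathbb B_{1/\kappa}(y)$.

**Definition 2.** A continuous map $T:\mathbb R^m\to\mathbb R^m$ is *$c$-expanding at $h$* if $|T(h')-T(h'')|\ge c|h'-h''|$ for all $h',h''\in\mathbb B_c(h)$.

By invariance of domain, such a map satisfies

$$T(\mathbb B_t(h))\supset\mathbb B_{ct}(T(h))\qquad(0<t\le c).\tag{6}$$

**Proposition 3.** *Let $G$ be a standard Gaussian vector.*

(a) *A 1-Lipschitz function of $G$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.*

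(b) *For a Borel set $E$, $\ \mathbb P(G\in E)\,\mathbb P(\operatorname{dist}(G,E)\ge t)\le e^{-t^2/4}$.*

(c) *Let $f$ be Lipschitz. Let $h_1,h_2$ be jointly Gaussian, each distributed as $r\zeta$, with cross-covariance a multiple of $I$. Then*

$$\mathbb E|f(h_1)-f(h_2)|^2\le\mathbb E\,\theta(\mathcal Jf(r\zeta))\cdot\mathbb E|h_1-h_2|^2.$$

For (a) and (b) see [11]. Part (c) follows from the Hermite expansion of $f$ and the inequality $1-t^j\le j(1-t)$ for $|t|\le1$.

**Proposition 4.** (Gordon [7]; see also [16]) *Let $X$ be an $m\times k$ matrix with i.i.d. $\mathcal N(0,1/m)$ entries, and let $\mathcal T\subset\mathbb R^m\times\mathbb R^k$ be compact. Then for every $t$,*

$$\mathbb P\Big(\min_{(v,a)\in\mathcal T}|v-Xa|<t\Big)\le2\,\mathbb P\Big(\min_{(v,a)\in\mathcal T}\big\{\big|v-|a|g\big|-\langle g',a\rangle\big\}\le t\Big).$$

**Proposition 5.** (Latała [10]) *If the $m\times k$ matrix $E$ has centered i.i.d. entries, then $\mathbb E\|E\|\le C(\sqrt m+\sqrt k)(\mathbb EE_{11}^4)^{1/4}$ with a universal constant $C$.*

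## 3. Main Results

We consider a sequence of problems (1) with $m\to\infty$. The constant $L\ge1$ below does not depend on $m$.

**Assumption 1.** $S$ is single-valued and $L$-Lipschitz on $\mathbb R^m$.

**Assumption 2.** We have $k\le Lm$ and $\|B\|,\|B^{-1}\|\le L$. The Jacobians of $\Psi$ and $\varphi$ exist, and in operator norm they are bounded by $L$ and $L$-Lipschitz. Moreover $|\varphi(S(0))|\le L$, and $|\varphi(y)|\ge1/L$ for all $y\ge0$.

**Assumption 3.** The entries of $\xi$ are i.i.d. with a fixed law of mean 0, variance 1 and finite fourth moment. The sample is i.i.d., and $N/m\to\alpha\in(0,\infty)$.

**Assumption 4.** For all $r,s>0$, the limits (3) and $\Delta(r,s)=\lim_m\mathbb E|Y(r\zeta)-Y(s\zeta)|^2$ exist.

For (1), the Aubin property is equivalent to the existence of a single-valued Lipschitz localization [5]. Assumption 1 is the global form of this property. Assumption 4 always holds along a subsequence (Lemma 10). By the parallelogram law, it implies the existence of

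$$\chi(r,t)=\lim_m\big(\mathbb E|Y((r+t)\zeta)-2Y(r\zeta)+Y((r-t)\zeta)|^2\big)^{1/2},\qquad0<t<r.$$

**Definition 6.** A number $r>0$ is *smooth* if $d_0'(r)$ exists and is nonzero, and $\chi(r,t)=o(t)$ as $t\downarrow0$. The ratio $\alpha$ is *generic* if every root of $d_0(r)=\alpha$ is smooth.

The four assumptions are in force from now on, and $R>0$ is fixed. The positive constants $C,c$ may depend on the sequence of problems, on $\alpha$, and on any of $R,\kappa,r$ that occur in the statement being proved. They do not depend on $m$ or on the small parameters $\varepsilon,\delta,\eta,\rho$, unless a subscript says so. The small parameters are fixed first, and $m$ is then taken large.

We begin with the structure of the true problem. Put $z(h)=Y(h)-\Psi(Y(h))+Bh$, so that $Y(h)=z(h)^+$. Call $h$ *nondegenerate* if no coordinate of $z(h)$ vanishes. Its *pattern* is then $D(h)=\operatorname{diag}(1_{\{z_i(h)>0\}})$.

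**Lemma 7.** *The map $z$ is a bijection of $\mathbb R^m$, and $z$ and $z^{-1}$ are $C$-Lipschitz. The nondegenerate points form an open set of full measure, on which $A(h):=\mathcal Jf(h)$ exists. For nondegenerate $h,h'$ and every $v\in\mathbb R^m$:*

(a) *$\|A(h)-A(h')\|_F\le C\sqrt m\,|h-h'|+C\|D(h)-D(h')\|_F$. If $D(h)=D(h')$, then $\|A(h)-A(h')\|\le C|h-h'|$.*

(b) *$|f(h+v)-f(h)-A(h)v|\le C\big(|Y(h+v)-2Y(h)+Y(h-v)|+|v|^2\big)$.*

*Proof.* By Assumption 1, the inverse of $z(\cdot)$ is $z\mapsto B^{-1}(\Psi(z^+)+z-z^+)$, and both maps are $C$-Lipschitz. The degenerate points are therefore a closed null set. Let $h$ be nondegenerate, $y=Y(h)$ and $D=D(h)$. The matrix $Q=\mathcal J\Psi(y)D+I-D$ is $B$ times the Jacobian of the inverse map, so $\|Q^{-1}\|\le C$ and

$$A(h)=\mathcal J\varphi(y)\,D\,Q^{-1}B.\tag{7}$$

This formula gives (a).

For (b), let $e$ be the expression in parentheses. By Taylor's formula for $\Psi$, we have $|z(h+v)-2z(h)+z(h-v)|\le Ce$. Since $t\mapsto t^+$ is convex, both vectors

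$$a_\pm=Y(h\pm v)-Y(h)-D\big(z(h\pm v)-z(h)\big)$$

are nonnegative. Their sum has norm at most $Ce$, hence $|a_+|\le Ce$. With $u=z(h+v)-z(h)$, this means $Y(h+v)-Y(h)=Du+O(e)$. The formula for the inverse map then gives $Bv=Qu+O(e)$. Now (7) and Taylor's formula for $\varphi$ give (b). $\square$

For an $m\times k$ matrix $V$, put $T_V(h)=h-Vf(h)$. Problem (2) says that $y=S(x+B\widehat W\varphi(y))$. Hence $Y$ maps $T_{\widehat W}^{-1}(B^{-1}x)$ bijectively onto $S_N(x)$, with inverse

$$h=B^{-1}x+\widehat W\varphi(y).\tag{8}$$

In particular, the residuals are exactly the zeros of $T_{\widehat W}$.

**Lemma 8.** *One can couple $\widehat W$ with a matrix $W$ having i.i.d. $\mathcal N(0,1/(\alpha m))$ entries so that, for some positive $\varepsilon_m\to0$, w.h.p. $\|\widehat W-W\|\le\varepsilon_m$ and $\|W\|\le C$. On this event the following hold for every $y\in S_N(0)$ with residual $h$.*

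(a) *If $T_{\widehat W}$ is $c'$-expanding at $h$, then $y$ is $\kappa_0$-stable, where $\kappa_0$ depends only on $c',L,\alpha$.*

(b) *If $y$ has modulus at most $\kappa$, then $\sigma(I-\widehat WA(h'))\ge2c_1$ for all nondegenerate $h'$ close enough to $h$. Here $c_1>0$ depends only on $\kappa,L,\alpha$.*

(c) *If in addition to (b) the maps $\Psi,\varphi$ are affine and $|\Psi(0)|\le L$, then $|h|$ is bounded in terms of $\kappa,L,\alpha$.*

*Proof.* An entry of $\sqrt N\widehat W$ converges in law to $\mathcal N(0,1)$, and its fourth moment tends to 3. It can thus be coupled with a standard normal variable so that the difference tends to zero in $L^4$. Couple all entries independently and apply Proposition 5.

(a) Let $|x|,|x'|\le1/\kappa_0$ and $y'\in S_N(x')\cap\mathbb B_{1/\kappa_0}(y)$. For large $\kappa_0$, the point $h'$ assigned to $(x',y')$ by (8) lies in $\mathbb B_{c'}(h)$. By (6), this ball also contains a point $h''$ with $T_{\widehat W}(h'')=B^{-1}x$. Then $Y(h'')\in S_N(x)$ and $|Y(h'')-y'|\le L^3|x-x'|/c'$.

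(b) Let $|v|=1$. For small $t>0$, the Aubin property and (8) give $h_t$ with $T_{\widehat W}(h_t)=T_{\widehat W}(h')+tv$ and $|h_t-h'|\le(1+L^2\|\widehat W\|(\kappa+1))t$. A cluster point $u$ of $(h_t-h')/t$ is a bounded solution of $(I-\widehat WA(h'))u=v$.

(c) Since $S(\Psi(0))=0$, the vectors $S(0)$ and $\varphi(0)$ are bounded. At a nondegenerate $h'$ we have $z(h')=Q^{-1}(Bh'-\Psi(0))$, so $f(h')-A(h')h'$ is bounded. Hence $(I-\widehat WA(h'))h'-T_{\widehat W}(h')$ is bounded. Let $h'\to h$ and use (b). $\square$

The Jacobian $A$ is discontinuous, but it varies little around most points, in the following sense. Let $0<\delta\le\varepsilon\le1/4$ and put $\omega=\sqrt{\varepsilon\log(1/\varepsilon)}$. Call $h$ *$(\varepsilon,\delta)$-tame* if the patterns of any two nondegenerate points of $\mathbb B_\delta(h)$ differ in at most $\varepsilon m$ entries. Let $\mathcal K(h)$ be the closed convex hull of the Jacobians at these points. Integrating along almost every segment and using continuity, we get

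$$f(h')-f(h'')\in\mathcal K(h)(h'-h'')\quad\text{for all }h',h''\in\mathbb B_\delta(h).\tag{9}$$

**Lemma 9.** (a) *Fix $\varepsilon$ and $K\ge1$. For all small $\delta$, the points of $K\mathbb B$ that are not $(\varepsilon,\delta)$-tame have volume at most $(e^{-K}/\sqrt m)^m$. Consequently, for $r$ in a compact subset of $(0,\infty)$ and small $\delta$, the point $r\zeta$ is $(\varepsilon,\delta)$-tame with probability at least $1-e^{-m}$.*

(b) *Let $h$ be $(\varepsilon,\delta)$-tame and $A_0\in\mathcal K(h)$. Then $|\theta(A)-\theta(A_0)|\le C\omega$ on $\mathcal K(h)$. For fixed square matrices $V,V'$ of norm at most 1, with probability at least $1-Ce^{-\varepsilon m}$,*

$$\max_{A\in\mathcal K(h)}\big\{|(A-A_0)Vg|+|(A-A_0)^TV'g'|\big\}\le C\omega.$$

*Proof.* (a) Let $0<t<1$, and call a coordinate small if $|z_i(h)|\le t/\sqrt m$. Moving $h$ by at most $\delta$ changes the sign of at most $C\delta^2m/t^2$ of the other coordinates. So $h$ is tame if it has fewer than $\varepsilon m/4$ small coordinates and $\delta\le ct\sqrt\varepsilon$.

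Consider the vectors $z$ with $|z-z(0)|\le CK$ in which $j$ prescribed coordinates are small. Integrating $e^{-m|z-z(0)|^2/2}$ over them bounds their volume by $e^{C^2K^2m/2}(2\pi/m)^{m/2}t^{j}$. There are at most $2^m$ choices of coordinates, and $z^{-1}$ multiplies volumes by at most $C^m$. The points in question thus have volume at most $(C_Kt^{\varepsilon/4}/\sqrt m)^m$, and we take $t$ small. The consequence follows for large $K$, because $p_r\le(\sqrt m/r)^m$ and $\mathbb P(|\zeta|>4)\le e^{-2m}$.

(b) Lemma 7(a) gives $\|A-A_0\|_F\le C\omega\sqrt m$ on $\mathcal K(h)$, and with it the first claim. At most $(e/\varepsilon)^{\varepsilon m}\le e^{2\omega^2m}$ patterns occur in $\mathbb B_\delta(h)$. Select one Jacobian for each. For a selected $A$, the expression in braces has mean at most $C\omega$. By Proposition 3(a) it exceeds a larger multiple of $\omega$ with probability at most $2e^{-3\omega^2m}$, so a union bound covers all selected matrices. Every other Jacobian in the ball is within $C\delta$ of a selected one in operator norm, and $|g|,|g'|\le C$ outside probability $e^{-m}$. Convexity extends the bound to $\mathcal K(h)$. $\square$

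**Lemma 10.** (a) *Every sequence satisfying Assumptions 1 and 2 has a subsequence satisfying Assumption 4. The convergence in (3) is locally uniform, $d_0$ is locally Lipschitz, and $d_1$ is continuous. Locally uniformly in $r>0$,*

$$\mathbb P\big(|\theta(A(r\zeta))-d_1(r)|>\rho\big)\le e^{-c_\rho m}.$$

(b) *Almost every $\alpha>0$ is generic. For generic $\alpha$, the set $\mathcal R(\alpha)\cap(0,R]$ is finite.*

*Proof.* (a) Let $\mu$ be a median of $\theta(A(r\zeta))$. Fix $\varepsilon$, take $\delta$ from Lemma 9(a), and let $|s-r|\le\delta/4$. Outside an event of exponentially small probability, $s\zeta$ is tame and $|\zeta|\le2$. By Proposition 3(b) we may also assume that $r\zeta$ is at distance less than $\delta/2$ from both $\{\theta\circ A\le\mu\}$ and $\{\theta\circ A\ge\mu\}$. Then $\mathbb B_\delta(s\zeta)$ meets both sets, so $|\theta(A(s\zeta))-\mu|\le C\omega$.

Since $\theta\circ A$ is bounded and $\varepsilon$ is arbitrary, this proves exponential concentration around the mean, and asymptotic equicontinuity of $r\mapsto\mathbb E\theta(A(r\zeta))$. The curves $r\mapsto f(r\zeta)$ and $r\mapsto Y(r\zeta)$ are $C$-Lipschitz in $L^2$, and $|f(0)|\le L$. The Arzelà–Ascoli argument gives the remaining claims.

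(b) The kernel $\frac12(\Delta(r,1)+\Delta(s,1)-\Delta(r,s))$ is a limit of positive semidefinite kernels. Hence $\Delta(r,s)=|\gamma(r)-\gamma(s)|^2$ for a Lipschitz curve $\gamma$ in a Hilbert space, and $\chi(r,t)=|\gamma(r+t)-2\gamma(r)+\gamma(r-t)|$. Both $\gamma$ and $d_0$ are differentiable almost everywhere. Being locally Lipschitz, $d_0$ maps null sets and the set $\{d_0'=0\}$ to null sets. So almost every $\alpha$ is generic. For such $\alpha$, the roots of $d_0=\alpha$ form a closed discrete subset of $[1/(L\sqrt\alpha),\infty)$. $\square$

The next lemma is the source of the condition $d_1<\alpha$. Put $J(h)=I-WA(h)$.

**Lemma 11.** *Fix $\varepsilon\in(0,1/4]$. W.h.p., every nondegenerate $h$ with $|h|\le R+1$ satisfies the following.*

(a) *If $\theta(A(h))\ge(1-\varepsilon)\alpha$, then $\sigma(J(h))\le C\varepsilon$.*

(b) *If $\theta(A(h))\le\alpha$, then $|\det J(h)|\le e^{2\varepsilon m}$.*

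*Proof.* Average a fixed Lipschitz function over the singular values of $I-WA$, where $\|A\|\le C$. By Mirsky's inequality, this average is an $O(1/m)$-Lipschitz function of the standard Gaussian matrix $\sqrt{\alpha m}\,W$. A fixed deviation from its mean therefore has probability exponentially small in $m^2$. The average is also $O(\|W\|)$-Lipschitz in $A$ for the operator norm. By Lemma 7(a), the matrices $A(h)$ with $|h|\le R+1$ have nets of any fixed mesh and of size $e^{O(m)}$. Thus w.h.p. the average is within any fixed tolerance of its mean, simultaneously for all matrices $A(h)$ and $(1+2\varepsilon)A(h)$. It remains to estimate means for a deterministic $A$.

(a) Let $\bar A=(1+2\varepsilon)A(h)/\sqrt\alpha$, so that $\theta(\bar A)\ge1+\varepsilon$. Put $X=\sqrt\alpha W$, $J=I-X\bar A$ and $\lambda=\varepsilon^4$. The singular values $\sigma_i$ of $J$ satisfy

$$\frac1m\sum_i\frac{\lambda^2}{\sigma_i^2+\lambda^2}=\mathbb E_\zeta\min_u\big\{|Ju-\zeta|^2+\lambda^2|u|^2\big\}.\tag{10}$$

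Apply Proposition 4, conditionally on $\zeta$, to $\mathcal T=\{(u-\zeta,\bar Au):|u|\le\lambda^{-1/2}\}$. We have to bound $|w|-\mu$ from below, where

$$s=|\bar Au|,\qquad v=\zeta+sg,\qquad w=u-v,\qquad\mu=\langle g',\bar Au\rangle.$$

Let $\Omega=(I+\gamma\bar A^T\bar A)^{-1}$, with $\gamma>0$ chosen so that $\operatorname{tr}(\bar A\Omega\bar A^T)=m$. Such a $\gamma$ exists, and $\varepsilon/\|\bar A\|^2\le\gamma\le1$. Also $\operatorname{tr}(I-\Omega)=\gamma m$. Completing the square gives

$$|w|^2+\gamma s^2-2\mu^2=u^T\Omega^{-1}u-2\langle v+\mu\bar A^Tg',u\rangle+|v|^2\ge|v|^2-(v+\mu\bar A^Tg')^T\Omega(v+\mu\bar A^Tg').$$

The right side is a quadratic polynomial in $(s,\mu)$ whose coefficients have variance $O(1/m)$. W.h.p. it equals $\gamma(1+s^2)-\mu^2+o(1)$, uniformly for bounded $(s,\mu)$. Hence $|w|^2-\mu^2\ge\gamma/2$ on $\mathcal T$. Since $|w|+|\mu|\le C\lambda^{-1/2}$, we get $|w|-\mu\ge c\varepsilon\sqrt\lambda$.

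So w.h.p. $|Ju-\zeta|\ge c\varepsilon\sqrt\lambda$ whenever $|u|\le\lambda^{-1/2}$. For the other $u$ we have $\lambda^2|u|^2\ge\lambda$. The mean of (10) is therefore at least $c\varepsilon^2\lambda$. By the first paragraph, w.h.p. (10) is at least half of this for all $h$ in question. Since (10) is at most $\lambda^2/\sigma(J)^2$, we obtain $\sigma(J)\le C\varepsilon$. Finally, $\|J-J(h)\|\le C\varepsilon$.

(b) If $\Lambda$ is diagonal and $X$ is square with i.i.d. $\mathcal N(0,\Sigma)$ rows, then

$$\mathbb E\det(\Lambda+X)^2=\sum_{\mathcal I\subset\{1,\dots,m\}}|\mathcal I|!\,\det\Sigma_{\mathcal I\mathcal I}\prod_{i\notin\mathcal I}\Lambda_{ii}^2,\tag{11}$$

because distinct principal minors of $X$ are orthogonal in $L^2$ (compare [18, Theorem 6]). Let $J=J(h)$, and let $X'$ be independent of $W$ with i.i.d. $\mathcal N(0,\varepsilon/m)$ entries. Write $e_j$ for the $j$th elementary symmetric function of the eigenvalues. The singular value decomposition, (11), and $j!\ge(\varepsilon m)^je^{-\varepsilon m}$ give

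$$\mathbb E_{X'}\det(J+X')^2=\sum_jj!\,(\varepsilon/m)^je_{m-j}(J^TJ)\ge e^{-\varepsilon m}\det(J^TJ+\varepsilon^2I).$$

The matrix $J+X'-I$ has i.i.d. centered Gaussian rows, whose covariance $\Sigma$ has trace $\theta(A(h))/\alpha+\varepsilon\le1+\varepsilon$. By (11) again,

$$\mathbb E\det(J+X')^2=\sum_jj!\,e_j(\Sigma)\le\sum_{j\le m}(\operatorname{tr}\Sigma)^j\le(m+1)e^{\varepsilon m}.$$

Jensen's inequality yields $m^{-1}\mathbb E\log\det(J^TJ+\varepsilon^2I)\le2\varepsilon+o(1)$. Apply the first paragraph to the function $t\mapsto\log(t^2+\varepsilon^2)$. $\square$

We count zeros by means of the random measure

$$\nu_\eta(dh)=p_\eta(T_W(h))\,1_{\{|h|\le R+2\}}\,dh,\qquad0<\eta<1.$$

For $n\in\{1,2\}$ and $\mathbf h=(h_1,\dots,h_n)$, define the $n\times n$ matrix

$$\Sigma(\mathbf h)=\eta^2I+\alpha^{-1}\big(\langle f(h_i),f(h_j)\rangle\big)_{i,j}.$$

Let $\mathbb P_\Sigma$ be the law of an $m\times n$ matrix with i.i.d. $\mathcal N(0,\Sigma/m)$ rows, and let $\pi_\Sigma$ be its density. Computing the density of $(Wf(h_i)+\eta\zeta_i)_{i\le n}$ at $\mathbf h$, with independent copies $\zeta_i$ of $\zeta$, gives

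$$\mathbb E\prod_{i\le n}p_\eta(T_W(h_i))=\pi_{\Sigma(\mathbf h)}(\mathbf h).\tag{12}$$

Fix $\kappa$ and take $c_1$ from Lemma 8(b). A *candidate* is a nondegenerate point $h_0$ with

$$|h_0|\le R+1,\qquad|T_W(h_0)|\le\sqrt{\varepsilon_m},\qquad\sigma(J(h_0))\ge c_1.$$

By Lemma 8, w.h.p. the residual of every solution with level at most $R$ and modulus at most $\kappa$ is a limit of candidates.

**Lemma 12.** (a) *For a Borel set $U\subset((R+2)\mathbb B)^n$,*

$$\mathbb E\,\nu_\eta^{\otimes n}(U)\le C_\eta m^3\sup_\Sigma\mathbb P_\Sigma\big(\mathbf h\in U,\ \|\Sigma(\mathbf h)-\Sigma\|\le1/m\big),$$

*where $\Sigma$ runs over the values of $\Sigma(\cdot)$ on $((R+2)\mathbb B)^n$.*

(b) *There is $c_2>0$ with the following property. For every $\varepsilon\in(0,1/4]$ there is $\delta\in(0,\varepsilon]$ such that, for each sufficiently small $\eta$, w.h.p. every candidate $h_0$ is $(\varepsilon,\delta)$-tame and satisfies*

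$$\theta(A(h_0))\le\alpha-c_2,\qquad\nu_\eta(\mathbb B_\delta(h_0))\ge e^{-C\omega m}.$$

*Proof.* (a) The values of $\Sigma(\cdot)$ have a $1/m$-net of size at most $Cm^3$. For bounded $\mathbf h$, the function $\log\pi_\Sigma(\mathbf h)$ is $C_\eta m$-Lipschitz on $\{\Sigma\succeq\eta^2I\}$. So $\pi_{\Sigma(\mathbf h)}(\mathbf h)\le C_\eta\pi_\Sigma(\mathbf h)$ whenever $\|\Sigma(\mathbf h)-\Sigma\|\le1/m$. Integrate (12) over $U$.

(b) The bound on $\theta$ is Lemma 11(a), applied with a parameter so small that its upper bound for $\sigma$ is less than $c_1$.

Next we prove tameness. Take $K\ge R+2$, and use Lemma 9(a) to choose $\delta$ so that the set $U$ of points of $(R+2)\mathbb B$ that are not $(\varepsilon,2\delta)$-tame has volume at most $(e^{-K}/\sqrt m)^m$. Since $\Sigma(h)\ge1/(\alpha L^2)$, (12) gives $\mathbb E\nu_\delta(U)\le(Ce^{-K})^m$. If a candidate $h_0$ is not $(\varepsilon,\delta)$-tame, then $\mathbb B_\delta(h_0)\subset U$. This ball has volume at least $(\delta/\sqrt m)^m$, and $|T_W|\le C\delta$ on it, so $\nu_\delta(U)\ge C^{-m}$. These constants do not depend on $K$ or $\delta$. For large $K$, Markov's inequality excludes such candidates w.h.p.

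Finally, let $\eta\le c_1\delta/2$. Fix $W$ and a tame candidate $h_0$, put $J=J(h_0)$, and substitute $h=h_0+\eta J^{-1}g$. If $|g|\le2$, then $h\in\mathbb B_\delta(h_0)$, and by (9)

$$T_W(h)/\eta-g=T_W(h_0)/\eta-W(A-A(h_0))J^{-1}g\quad\text{for some }A\in\mathcal K(h_0).$$

By Lemma 9(b), the right side has norm at most $C\omega$ for all $g$ in a set $E\subset2\mathbb B$ of Gaussian probability at least $1/2$. Hence

$$\nu_\eta(\mathbb B_\delta(h_0))\ge\frac1{|\det J|}\int_Ep_1(T_W(h)/\eta)\,dg\ge\frac{e^{-C\omega m}}{2|\det J|}.$$

Lemma 11(b) completes the proof. $\square$

We now plant a zero at a given point $h$. Put $e=f(h)/|f(h)|^2$, let $P$ be the orthogonal projection onto $f(h)^\perp$, and define

$$W^h=WP+he^T=W+T_W(h)e^T.$$

Then $T_{W^h}(h)=0$.

**Lemma 13.** *Let $r\in\mathcal R(\alpha)$ be smooth, and let $h=r\zeta$ be independent of $W$. There is $c_0>0$ such that w.h.p. $T_{W^h}$ is $c_0$-expanding at $h$.*

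*Proof.* Choose $\beta\in(0,1)$ with $d_1(r)<\beta^2\alpha$, and let $\varepsilon$ be small. Put $b(s)=s^2d_0(s)$, which is the limit in probability of $|f(s\zeta)|^2$. Choose $0<t<\min\{\varepsilon,r\}$ with

$$\chi(r,t)\le\varepsilon t,\qquad|b(r+t)-b(r)-tb'(r)|\le\varepsilon t.$$

Then choose $\delta\le\varepsilon t$ so that $h$ is $(\varepsilon,\delta)$-tame w.h.p.

We first examine the radial direction. By concentration, w.h.p. the second difference of $Y$ with increment $v=t\zeta$ is $O(\varepsilon t)$ at $h$, and hence at every point of $\mathbb B_\delta(h)$. Lemma 7(b) and convexity give

$$tA\zeta=f(h+t\zeta)-f(h)+O(\varepsilon t)\quad\text{for all }A\in\mathcal K(h).$$

The inner product of the right side with $2f(h)$ is $|f(h+t\zeta)|^2-|f(h)|^2+O(\varepsilon t)$, which w.h.p. equals $tb'(r)+O(\varepsilon t)$. Thus

$$\langle e,Ah\rangle=\frac{rb'(r)}{2b(r)}+O(\varepsilon)=1+\frac{rd_0'(r)}{2\alpha}+O(\varepsilon).$$

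Since $d_0'(r)\neq0$, for small $\varepsilon$ we have

$$|1-\langle e,Ah\rangle|\ge c\quad\text{for all }A\in\mathcal K(h).\tag{13}$$

Write $\bar A=PA/\sqrt\alpha$. W.h.p., for all $A\in\mathcal K(h)$,

$$|\bar Ag|\le\beta,\qquad|\bar A^Tg'|\le\beta,\qquad|\langle e,Ag\rangle|+|\langle g',\bar Ah\rangle|+|\langle g',\bar Ag\rangle|\le C\omega.\tag{14}$$

Indeed, for $A=A(h)$ the first two quantities are at most $\sqrt{d_1(r)/\alpha}+o(1)$ by Lemma 10(a), and the third is $o(1)$. Lemma 9(b) extends these estimates to $\mathcal K(h)$ at a cost of $C\omega$.

For $|u|=1$ and $A\in\mathcal K(h)$, put $\ell=\langle e,Au\rangle$. Then $(I-W^hA)u=u-\ell h-\sqrt\alpha W\bar Au$. Apply Proposition 4, conditionally on $h$, to the compact set of all pairs $(u-\ell h,\bar Au)$. With $s=|\bar Au|$ and $w=u-\ell h-sg$, we have to bound $|w|-\langle g',\bar Au\rangle$ from below.

The numbers $\ell$ and $s$ are bounded. Inserting $u=w+\ell h+sg$ into their definitions and using (13) and (14) gives

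$$c|\ell|\le C|w|+C\omega,\qquad(1-\beta)s\le C|w|+C|\ell|.$$

Therefore $1=|u|\le C(|w|+\omega)$, so $|w|\ge c$ for small $\varepsilon$. By (14) once more,

$$|w|-\langle g',\bar Au\rangle\ge(1-\beta)|w|-C\omega\ge c.$$

Hence w.h.p. $\sigma(I-W^hA)\ge c$ for all $A\in\mathcal K(h)$. By (9), the lemma holds with $c_0=\min\{c,\delta\}$. $\square$

We can now count the stable solutions of the SAA problem.

**Theorem 14.** *Suppose that Assumptions 1–4 hold and that $\alpha$ is generic, as almost every $\alpha>0$ is. Let $R>0$ with $R\notin\mathcal R(\alpha)$. Let $r_1<\dots<r_p$, where $p\ge0$, be the elements of $\mathcal R(\alpha)$ below $R$. Then there is $\kappa_0$, independent of $m$ and depending on $R$ only through $r_1,\dots,r_p$, such that the following hold for every fixed $\kappa\ge\kappa_0$.*

(a) *W.h.p., exactly $p$ points of $S_N(0)$ have level at most $R$ and modulus at most $\kappa$, and each of them is $\kappa_0$-stable.*

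(b) *Label these points $y_1,\dots,y_p$ by increasing level. Then the level of $y_j$ tends to $r_j$ in probability. For every deterministic sequence of 1-Lipschitz functions $\psi:\mathbb R^m\to\mathbb R$,*

$$\psi(y_j)-\mathbb E\,\psi\big(S(r_jB\zeta)\big)\to0\quad\text{in probability}.$$

*Proof.* Call a solution *admissible* if it has level at most $R$ and modulus at most $\kappa$. The proof has three steps.

*Step 1. Each $r=r_j$ carries a stable solution.* Take $c_0$ from Lemma 13 and let $\eta$ be small. Let $\mathcal G$ be the set of pairs $(W,h)$ such that

$$\big||h|-r\big|\le\eta,\qquad\big||f(h)|^2/\alpha-r^2\big|\le\eta^2,\qquad T_{W^h}\text{ is }c_0\text{-expanding at }h,\tag{15}$$

and $|T_W(h)|\le2\eta$. Put $\mathcal Z=\nu_\eta\{h:(W,h)\in\mathcal G\}$.

Fix $h$ satisfying the first two conditions of (15), and let $s^2=\Sigma(h)$. Since $|s^2-r^2|\le2\eta^2$, we have $p_s(h)\ge e^{-C\eta^2m}p_r(h)$. The matrix $W^h$ is a function of $WP$, so it is independent of $T_W(h)$. After reweighting by $p_\eta(T_W(h))/p_s(h)$, the vector $T_W(h)$ is Gaussian with mean $\eta^2h/s^2$ and covariance at most $\eta^2I/m$. It then has norm at most $2\eta$ with probability at least $1/2$. Consequently

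$$\mathbb E\mathcal Z\ge\tfrac12e^{-C\eta^2m}\,\mathbb P\big((15)\text{ holds for }h=r\zeta\big)\ge\tfrac14e^{-C\eta^2m},$$

by $d_0(r)=\alpha$ and Lemma 13. Lemma 12(a) gives $\mathbb E\mathcal Z^2\le C_\eta m^3$. By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal Z>0)\ge e^{-C\eta^2m}$.

Apply Proposition 3(b) to $\sqrt{\alpha m}\,W$. W.h.p. there is a pair $(V,h)\in\mathcal G$ with $\|W-V\|_F\le C\eta$. Since $\|V-V^h\|\le2L\eta$, we get $\|\widehat W-V^h\|\le C\eta$. For small $\eta$, the map $T_{\widehat W}$ is therefore $(c_0/2)$-expanding at $h$, and $|T_{\widehat W}(h)|\le C\eta$. By (6) it has a zero $h^*$ within $C\eta$ of $h$, and it is $(c_0/4)$-expanding at $h^*$.

By Lemma 8(a), $Y(h^*)$ is $\kappa_0$-stable, with $\kappa_0$ independent of $\eta$ and $R$. Its level is within $C\eta$ of $r$, and $\eta$ is arbitrarily small. We take the largest $\kappa_0$ over $j\le p$.

*Step 2. Every admissible solution has level close to some $r_j$.* Fix $\rho>0$ and put $a=1/(2L\sqrt\alpha)$. Call $h$ *typical* if it is nondegenerate, $|h|\ge a$, and

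$$|d_0(|h|)-\alpha|\le\rho,\qquad|\theta(A(h))-d_1(|h|)|\le\rho,\qquad|\psi(Y(h))-\mathbb E\psi(Y(|h|\zeta))|\le\rho.$$

Let $U$ be the set of the other points of $(R+2)\mathbb B$.

In Lemma 12(a) with $n=1$ we have $\Sigma=s^2$ with $2a\le s\le C$, and $\mathbb P_\Sigma$ is the law of $s\zeta$. Let $\rho'>0$. By Proposition 3(a) and Lemma 10(a), outside probability $e^{-c_{\rho'}m}$ the four quantities

$$|s\zeta|-s,\qquad|f(s\zeta)|^2-s^2d_0(s),\qquad\theta(A(s\zeta))-d_1(s),\qquad\psi(Y(s\zeta))-\mathbb E\psi(Y(s\zeta))$$

have absolute value at most $\rho'$. If also $|\Sigma(s\zeta)-s^2|\le1/m$, then $|d_0(s)-\alpha|\le C(\rho'+\eta^2)$. In that case $s\zeta$ is almost surely typical, provided $\rho'$ and $\eta$ are small in terms of $\rho$. Hence

$$\mathbb E\nu_\eta(U)\le e^{-c_\rho m}$$

for every small $\eta$, with $c_\rho$ independent of $\eta$.

Choose $\varepsilon\le\rho$ so that $C\omega<\min\{c_\rho/2,\rho\}$, and then choose $\delta,\eta$ as in Lemma 12(b). By Markov's inequality, w.h.p. $U$ contains no ball $\mathbb B_\delta(h_0)$ centered at a candidate. Each such ball thus contains a typical point $h$. By Lemmas 12(b) and 9(b), this point satisfies $\theta(A(h))\le\alpha-c_2+\rho$.

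So w.h.p. the residual of every admissible solution is within $2\rho$ of a typical point whose norm $s$ satisfies

$$a\le s\le R+2\rho,\qquad|d_0(s)-\alpha|\le\rho,\qquad d_1(s)\le\alpha-c_2+2\rho.$$

As $\rho\downarrow0$, such numbers $s$ can accumulate only at $r_1,\dots,r_p$. If $p=0$, none exist for small $\rho$. This proves the claim of Step 2. Since $s\mapsto\mathbb E\psi(Y(s\zeta))$ is $C$-Lipschitz, it also proves (b) once (a) is known.

*Step 3. Only one admissible solution has level close to $r=r_j$.* For small $\rho$, let

$$U=\{(h_1,h_2):\ \big||h_i|-r\big|\le\rho\ \ (i=1,2),\quad|h_1-h_2|\ge c_0/8\}.$$

We claim that $\mathbb E\nu_\eta^{\otimes2}(U)\le e^{-c\rho^2m}$ for every fixed $\eta\le\rho$.

Take $\Sigma$ as in Lemma 12(a). Under $\mathbb P_\Sigma$, outside probability $e^{-c\rho^2m}$, each of $|h_1|$, $|h_2|$, $|h_1-h_2|$ and $|f(h_1)-f(h_2)|$ is within $\rho$ of its $L^2$ norm. Suppose that such an outcome lies in $U$ and satisfies $\|\Sigma(\mathbf h)-\Sigma\|\le1/m$. Let $b=(\Sigma_{11}+\Sigma_{22}-2\Sigma_{12})^{1/2}$ be the $L^2$ norm of $h_1-h_2$. Then

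$$\big|\sqrt{\Sigma_{ii}}-r\big|\le2\rho,\qquad b\ge c_0/8-\rho,\qquad b^2\le2\eta^2+|f(h_1)-f(h_2)|^2/\alpha+2/m.$$

Rescaling the Gaussian vectors $h_1,h_2$ to have the law of $r\zeta$ moves each by at most $2\rho$ in $L^2$. Proposition 3(c) therefore gives $|f(h_1)-f(h_2)|\le\sqrt{d_1(r)}\,b+C\rho$ for our outcome. It follows that

$$\big(1-d_1(r)/\alpha\big)\,b^2\le C\rho.$$

This is impossible for small $\rho$, because $d_1(r)<\alpha$. Lemma 12(a) now gives the claim.

Take the zero $h^*$ of Step 1 with norm within $\rho/2$ of $r$. Suppose that another admissible solution has level within $\rho/2$ of $r$. Its residual is at distance at least $c_0/4$ from $h^*$. For small $\varepsilon$, the product of the $\delta$-balls around candidates close to these two residuals lies in $U$. Lemma 12(b) then gives $\nu_\eta^{\otimes2}(U)\ge e^{-2C\omega m}$. If $2C\omega<c\rho^2$, Markov's inequality shows that the probability of this tends to zero. The three steps together prove (a). $\square$

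For homogeneous linear problems, both the exceptional ratios and the restriction on the level disappear.

**Corollary 15.** *Let Assumptions 1–4 hold with $\Psi(y)=My$ and $\varphi(y)=(\Gamma y,\tau)$, where $\tau>0$ is fixed. Let $\alpha^*=\lim N^*/m$, with $N^*$ as in (5).*

(a) *If $\alpha>\alpha^*$, there is $\kappa_0$ such that, for each fixed $\kappa\ge\kappa_0$, w.h.p. exactly one point of $S_N(0)$ has modulus at most $\kappa$. This point is $\kappa_0$-stable.*

(b) *If $\alpha\le\alpha^*$, then for each fixed $\kappa$, w.h.p. no point of $S_N(0)$ has modulus at most $\kappa$.*

*Proof.* The map $S$ is positively homogeneous. Hence $d_0(r)=\delta_0+\tau^2/r^2$ and $d_1(r)=\delta_1$, where $\delta_0,\delta_1$ are the limits of the two terms in (5) divided by $m$. Also $\chi=0$, so every $\alpha$ is generic. The set $\mathcal R(\alpha)$ equals $\{\tau/\sqrt{\alpha-\delta_0}\}$ if $\alpha>\max\{\delta_0,\delta_1\}$, and is empty otherwise. Apply Theorem 14 with $R$ larger than the bound in Lemma 8(c) and than any element of $\mathcal R(\alpha)$. $\square$

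**Remark 16.** Either term in (5) can be the larger one. For $M=B=I$ and $\Gamma=I+(\gamma-1)\mathbf 1\mathbf 1^T/m$, we have $\delta_0=\frac12+\frac{\gamma^2-1}{2\pi}$ and $\delta_1=\frac12$. For $\gamma=1$ the threshold $N=m/2$ agrees with the prediction of [3].

Theorem 14 says nothing about the number of solutions whose modulus diverges with $m$. It also does not cover noise with a nonseparable covariance, such as a symmetric random matrix.

We close with a problem for which the good sample sizes do not form an interval.

**Example 1.** Let $\bar y=\mathbf 1/\sqrt m$, $B=I$, and

$$\Psi(y)=y-\bar y,\qquad\varphi(y)=\big(y-\bar y,\ \sqrt{0.9}\,\langle\bar y,y-\bar y\rangle,\ \sqrt{0.1}\big).$$

Then $S(x)=(\bar y+x)^+$, and Assumptions 1, 2 and 4 hold. Let $Z_1$ be standard normal with distribution function $\Phi$. Put $t=1/r$ and $\ell(t)=\mathbb E\max\{Z_1,-t\}$. Since $\mathbb E\max\{Z_1,-t\}^2=\Phi(t)-t\ell(t)$, we find

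$$d_1=\Phi(t),\qquad d_0=\Phi(t)+\tfrac1{10}\big(\ell(t)-t\big)\big(9\ell(t)-t\big).$$

The function $\ell$ is decreasing. Hence $d_0>d_1$ exactly when $t<t_1$ or $t>t_2$, where $t_1\approx0.276$ solves $\ell(t)=t$ and $t_2\approx0.901$ solves $9\ell(t)=t$. The values of $d_0$ at $t=0^+,t_1,t_2$ are approximately $0.643$, $0.609$ and $0.816$.

The derivative of $d_0$ with respect to $t$ is $2\Phi(-t)\big[t-0.9\,\ell(t)+0.1\,t/\Phi(-t)\big]$. The bracket is increasing and changes sign once, so $d_0$ first decreases and then increases to infinity. The curve $r\mapsto\max\{rZ_1,-1\}$ is differentiable in $L^2$, so every $\alpha\ge0.61$ is generic.

For $0.61\le\alpha\le0.64$, the equation $d_0=\alpha$ has one root in $(0,t_1)$ and one in $(t_1,t_2)$. For $0.65\le\alpha\le0.81$ its only root lies in $(t_1,t_2)$. For $\alpha\ge0.82$ its only root exceeds $t_2$. By Theorem 14 and Lemma 8(c), for every sufficiently large fixed $\kappa$ and every noise law allowed by Assumption 3, the following counts hold w.h.p.

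| $\lim N/m$ | SAA solutions with modulus at most $\kappa$ |
|---|---|
| $[0.61,\,0.64]$ | exactly one |
| $[0.65,\,0.81]$ | none |
| $[0.82,\,\infty)$ | exactly one |

## References

[1] I. Akjouj, W. Hachem, M. Maïda and J. Najim, Equilibria of large random Lotka–Volterra systems with vanishing species: a mathematical approach, arXiv:2302.07820.

[2] R. Berthier, A. Montanari and P.-M. Nguyen, State evolution for approximate message passing with non-separable functions, arXiv:1708.03950.

[3] G. Bunin, Ecological communities with Lotka–Volterra dynamics, *Phys. Rev. E*, **95** (2017), 042414.

[4] X. Chen, A. Shapiro and H. Sun, Convergence analysis of sample average approximation of two-stage stochastic generalized equations, *SIAM J. Optim.*, **29** (2019), 135–161.

[5] A. L. Dontchev and R. T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, *SIAM J. Optim.*, **6** (1996), 1087–1105.

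[6] A. M. Frieze, On the independence number of random graphs, *Discrete Math.*, **81** (1990), 171–175.

[7] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in: *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, Springer, 1988, 84–106.

[8] B. Huang, Capacity threshold for the Ising perceptron, arXiv:2404.18902.

[9] B. Huang and M. Sellke, Strong topological trivialization of multi-species spherical spin glasses, arXiv:2308.09677.

[10] R. Latała, Some estimates of norms of random matrices, *Proc. Amer. Math. Soc.*, **133** (2005), 1273–1282.

[11] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, Providence, 2001.

[12] Y.-X. Li, J. Zhang and Z.-Q. Xia, Consistency analysis of Aubin property of SAA solution mapping for a stochastic complementarity problem, *Int. J. Pure Appl. Math.*

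[13] S. M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.*, **5** (1980), 43–62.

[14] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[15] H. Sompolinsky, A. Crisanti and H.-J. Sommers, Chaos in random neural networks, *Phys. Rev. Lett.*, **61** (1988), 259–262.

[16] C. Thrampoulidis, S. Oymak and B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, in: *Proc. 28th Conference on Learning Theory*, 2015, 1683–1709.

[17] L. Tian and J. O. Royset, Lipschitzian SLLNs for random functions, arXiv:2607.20411.

[18] J. Touboul, On the number of equilibria of random recurrent neural networks, arXiv:2612.43803.

[19] J. Zhang, L. Zhang and L. Pang, On the convergence of coderivative of SAA solution mapping for a parametric stochastic variational inequality problem, *Set-Valued Var. Anal.*, **20** (2012), 75–109.
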